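# The Price of Horizon-Free Reinforcement Learning When the Horizon Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ji and Du (2022) gave a polynomial-time algorithm for tabular Markov decision processes (MDPs) whose regret has no dependence on the horizon. Zhou et al. (2026) reduced the leading term to the contextual-bandit rate $\sqrt{SAK}$. We show that this rate relies on all episodes having the same horizon. Consider one unknown kernel with $S$ states and $A$ actions, and $K$ episodes, each with its own announced horizon and reward, and with total reward at most $1$. For $S\gtrsim\log A$, the optimal horizon-independent regret is $\widetilde\Theta(\min\{K,\sqrt{S^3A^2K}\})$, which is linear in the number of actions. If the horizons are capped at some $H\ge2^S$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{K,\ \sqrt{S^2AK}+SA\log H,\ \sqrt{S^3A^2K}\Big\}\Big),$$
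where only logarithms of $S,A,K$ are hidden. Removing the last $\log H$ therefore has a polynomial price. A separation of $\sqrt S$ from contextual bandits persists when the reward is fixed and merely divided by the horizon.

## 1 Introduction

Is a long episode harder to learn from than a short one? For time-homogeneous tabular MDPs with total reward at most $1$, the accepted answer is essentially no. Wang et al. (2020) and Zhang et al. (2021) reduced the dependence on the horizon $H$ to logarithms. Li et al. (2021) removed it at a cost exponential in $S$. Zhang, Ji and Du (2022) made the cost polynomial, with regret $\widetilde O(\sqrt{S^9A^3K})$, and asked how far it can be lowered. Zhou et al. (2026) moved all of the extra cost into an additive term.

The last three results gather, for each relevant state-action pair, about as many samples as one episode can produce. That amount depends on $H$, and they fix $H$ once and for all. An agent that stays in one environment may instead receive a series of tasks with different deadlines. If the horizon were statistically irrelevant, changing it should be harmless. This leads to our question:

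> *What is the best regret bound that does not depend on the horizon, when the horizon may change between episodes?*

| Paper | Horizon | Guarantee |
|---|---|---|
| Zhang et al. (2021) | fixed | $\widetilde O((\sqrt{SAK}+S^2A)\,\mathrm{polylog}\,H)$ |
| Zhang, Ji and Du (2022) | fixed | $\widetilde O(\sqrt{S^9A^3K})$ |
| Zhou et al. (2026) | fixed | $\widetilde O(\sqrt{SAK}+S^8A^3)$ |
| Chen (2026) | fixed | $\Omega(\sqrt{SAK\log\log\log S})$ for infinitely many $S$ |
| Theorems 1 and 2 | changing | $\widetilde\Theta(\sqrt{S^3A^2K})$ |
| Theorem 3 | changing, reward only rescaled | $\Omega(\sqrt{S^2AK})$ |

*Table 1: Regret bounds. Lower bounds are for large $K$ and worst-case horizons. Tildes hide logarithms of $S,A,K$, never of $H$.*

### 1.1 Our Results

Let $\mathfrak R(S,A,K,H)$ be the minimax expected regret when every episode has horizon at most $H$ (see Section 2). Throughout, $c$ and $C$ denote positive universal constants.

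**Theorem 1.** Let $A\ge2$, $S\ge140\ln(SA)$ and $H\ge2$. Then
$$\mathfrak R(S,A,K,H)\ \ge\ c\min\left\{K,\ \frac{SA\log H}{\log(SK)},\ \sqrt{\frac{S^3A^2K}{\log(SA)}}\right\}.$$
This holds even if all horizons and rewards are disclosed before the first episode and every reward in episode $k$ is at most $1/H_k$.

**Theorem 2.** Let $\iota=12\ln(8SAK)$. Algorithm 1 runs in polynomial time and has expected regret

- (a) $O(\sqrt{S^3A^2K\iota^3})$ in its probing mode, whatever the horizons are;
- (b) $O(\iota\sqrt{S^2AK}+\iota SA\log H)$ in its bonus mode.

**Theorem 3.** Let $S\ge4$, $A\ge2$ and $H\ge2$. Restrict the rewards to $r_k=r/H_k$ for one known $r:\mathcal S\times\mathcal A\to[0,1]$, and fix the initial distribution. The minimax regret is still at least
$$c\min\left\{K,\ \sqrt{SAK\cdot\min\Big\{S,\ 1+\frac{\log H}{\log(2K)}\Big\}}\right\}.$$

Since $\min\{K,x+y,z\}\le\min\{K,x\}+\min\{K,y,z\}$, the three theorems combine as follows.

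**Corollary 4.** If $A\ge2$, $S\ge140\ln(SA)$ and $H\ge2^S$, then
$$\mathfrak R(S,A,K,H)=\widetilde\Theta\Big(\min\Big\{K,\ \sqrt{S^2AK}+SA\log H,\ \sqrt{S^3A^2K}\Big\}\Big).$$

We make three remarks. First, the term $SA\log H$, which Zhang, Ji and Du trace to a pigeonhole argument, is a real cost here. Eliminating it multiplies the coefficient of $\sqrt K$ by $\sqrt{SA}$, up to logarithms. Second, the lower bound reaches its full size at $H=\exp(\widetilde\Theta(\sqrt{SK}))$. This is the exponential regime that motivates horizon-free bounds. Third, Theorem 2(a) also covers a fixed horizon and reward. For expected regret it improves on $\sqrt{S^9A^3K}$, and it improves on the bound of Zhou et al. when $K\ll S^{13}A^4$.

### 1.2 Related Work

**Dependence on Horizon.** Jiang and Agarwal (2018) asked whether sample complexity must grow polynomially with $H$. Table 1 summarizes the resulting regret bounds. The closest lower bound is that of Chen (2026), who separates fixed-horizon MDPs from contextual bandits by a factor $\sqrt{\log\log\log S}$. By Zhou et al. (2026), a polynomial separation in the leading term is impossible for a fixed horizon. Ours is polynomial and concerns changing horizons.

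**Changing Tasks.** Wu et al. (2021) study rewards announced before each episode, with a fixed horizon. Jin et al. (2020) use many weakly correlated reward vectors on shared terminal states in their reward-free lower bound, and our target sets follow that idea. The dilemma between paying for a test and missing an improvement appears in apple tasting (Helmbold et al., 2000) and in switching bandits (Garivier and Moulines, 2011). In our instances the kernel never changes. The growing horizon alone creates the change points.

**Comparison with Zhang, Ji and Du (2022) and Zhou et al. (2026).** From the first paper we take the split of triples $(s,a,s')$ into known and unknown ones, and multiplicative estimates for the known ones. From the second we take the potential argument that bounds the total deviation of monotone value functions. Lemma 11 reproves it in the form we need. Planning is extended value iteration (Jaksch et al., 2010). Our own contributions are the hard instances and the calibrated probe, which replaces the collection of initial samples.

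## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $pX=\sum_sp(s)X(s)$. The indicator function of a pair $(s,a)$ is $\mathbf 1_{s,a}$. For a triple $e=(s,a,s')$ we put $P_e=P(s'\mid s,a)$.

**Episodic MDP with Changing Horizons.** The state space $\mathcal S$ has size $S$ and the action space $\mathcal A$ has size $A$. The unknown kernel $P$ is the same at every step of every episode. Before episode $k\in[K]$ the learner is given a *task*: a horizon $H_k\le H$, a reward $r_k:\mathcal S\times\mathcal A\to[0,1]$ and an initial state $s_1^k$. It then acts for $H_k$ steps. Each task satisfies the usual normalization.

**Assumption 1.** Starting from $s_1^k$, every policy has $\sum_{h=1}^{H_k}r_k(s_h,a_h)\le1$ almost surely.

**Regret.** Let $V_k^*$ be the optimal expected return of task $k$. The expected regret is
$$\mathbb E\sum_{k=1}^K\Big(V_k^*-\sum_{h=1}^{H_k}r_k(s_h^k,a_h^k)\Big).$$
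Every summand has nonnegative expectation. The quantity $\mathfrak R(S,A,K,H)$ is the infimum over learners of the supremum over kernels and tasks.

Our upper bounds allow tasks that depend on earlier episodes, and they use one Markov policy per episode. Our lower bounds use horizons and rewards fixed in advance, and they allow randomized learners that adapt within episodes.

**Contextual Bandits.** We use the following standard bound (Auer et al., 2002, applied in each context).

**Fact 1.** Consider $\ell\ge1$ rounds with independent uniform contexts from $[n]$, $A\ge2$ arms and Bernoulli rewards. There is a prior on the mean rewards under which every algorithm has expected regret at least $c\min\{\ell,\sqrt{nA\ell}\}$.

Such a bandit is an MDP with horizon $2$. The action leads to one of two absorbing states, one of which pays $1/2$. Hence $\mathfrak R\ge c\min\{K,\sqrt{SAK}\}$ for $S\ge4$ and $H\ge2$, also under the restrictions in Theorems 1 and 3.

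## 3 Technical Overview

### 3.1 The Lower Bound

**Every New Scale Reopens the Search.** Suppose the horizon jumps by a large factor. A transition that was too rare to observe may now occur about once per episode. We call such a transition a *needle*. It may belong to any of $N\approx SA$ pairs, and ruling out one pair wastes a constant fraction of an episode.

If the new horizon lasts $\ell$ episodes, the learner either pays about $N$ for the search or risks regret about $\ell$. When a needle is present with probability $N/\ell$, both choices cost about $N$. A budget of $L$ needles allows $\ell\approx\sqrt{NK/L}$, and the total regret is then about $\sqrt{NLK}$.

**Packing $S^2A$ Needles into One Kernel.** An old needle fires faster than a new one, so it must not be useful for the new task. We give each needle its own target set inside a group of $O(\log SA)$ states. The sets have small overlaps, and leaving the group takes much longer than an episode, so the agent cannot retry. One group then serves $N/2$ needles.

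For the next group we make the horizon so long that visits to earlier groups become short delays. Every pair can then carry a fresh needle. This gives $L\approx S^2A/\log(SA)$.

### 3.2 The Upper Bound

**Known Triples.** Once a triple has been seen $\mathrm{poly}(S,K,\iota)$ times, its probability is known to relative error $O(1/(SK))$. The optimistic value has expected total variation $O(S)$ along an episode, so this error is negligible at every horizon. The total amount left to learn is thus $\widetilde O(S^2A)$.

**Unknown Triples.** Let $u(s,a)$ be the probability that $(s,a)$ produces an unknown triple. Optimism replaces $u(s,a)$ by an upper bound that may halve $\log H$ times. This is the source of $SA\log H$.

A probe instead computes the *smallest* rate $t$ at which such a triple would matter for the present horizon, and plans for that rate. If $u(s,a)<t$, the pair is harmless. If $u(s,a)\ge t$, the probe makes progress. Probing a random pair with probability $\gamma$ costs about $\gamma K+S^2A\cdot SA/\gamma$, which matches the lower bound.

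## 4 The Hard Instances

Assume the conditions of Theorem 1, which imply $S\ge1000$. Put
$$n=\lfloor S/2\rfloor,\qquad N=n(A-1),\qquad d=4\lceil16\ln(SA)\rceil,$$
$$G=\lfloor S/(2d)\rfloor\ge1,\qquad L_0=G\lfloor N/2\rfloor,\qquad M=100SK^3.$$
The construction takes an integer $1\le L\le L_0$ and an even $B\ge2$ with $LNB^2\le K$.

**States and Actions.** There are $n$ *corridor* states on a cycle and $G$ *groups* of $d$ states each. Any other states are unreachable. Episodes start at corridor state $1$. In the corridor, the action $\mathsf{next}$ moves one step along the cycle. The other $N$ corridor state-action pairs are called *arms*.

**Tasks.** There are $L$ consecutive *blocks*. Each block has $B$ *levels*, and each level has $\ell=NB$ episodes. Leftover episodes have zero reward. We number the levels $j=1,\dots,LB$ and give level $j$ the horizon $\Lambda_j=M^{2j}$.

Blocks are assigned to groups in order, $\lfloor N/2\rfloor$ per group. Block $\beta$ has a target set $Y_\beta$ consisting of $d/4$ states of its group. Distinct target sets share at most $d/8$ states, which Lemma 9 makes possible. At level $j$ of block $\beta$ the reward is
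$$r(s,a)=\frac1{\Lambda_j}\Big(\mathbb I[s\in Y_\beta]+\tfrac12\,\mathbb I[s\text{ is in the corridor and }a=\mathsf{next}]\Big).$$

**Transitions in a Group.** Let $T_g=M\Lambda_j$, where $j$ is the last level assigned to group $g$, and let $T_0=0$. Under every action, a state of group $g$ moves to corridor state $1$ with probability $1/T_g$ and otherwise stays. Groups with no block are unreachable. Every level $j$ of group $g$ satisfies
$$T_{g-1}\le\Lambda_j/M,\qquad T_g\ge M\Lambda_j.\tag{1}$$

**Needles.** We go through the blocks in order and draw one needle for each. For block $\beta$ of group $g$, pick one of its $B$ levels $j$ uniformly. Independently, pick an arm $x$ uniformly among those that have no needle of group $g$ yet. There are at least $N/2$ such arms.

Whenever $x$ is played, in any episode, this needle *fires* with probability
$$p_\beta=\frac{16\,\tau_g(x)}{\Lambda_j},\qquad\text{where}\quad\tau_g(x)=1+\sum_{\beta'}p_{\beta'}T_{g(\beta')}.\tag{2}$$
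The sum runs over the needles $\beta'$ on $x$ whose group $g(\beta')$ is less than $g$. Firing moves the agent to a uniform state of $Y_\beta$. Firings of different needles are disjoint events, and if none occurs the agent stays where it is. Thus $\tau_g(x)$ is the mean time consumed by one play of $x$, including delays in earlier groups.

These are valid probabilities. Inductively $\tau_g(x)\le1+T_{g-1}\le2\Lambda_j/M$, so $p_\beta\le32/M$, and an arm has at most $G\le M/32$ needles.

## 5 Main Algorithm

Let $n_0$ and $n_1$ be the least powers of two with $n_0\ge4\iota$ and $n_1\ge64S^2K^2\iota$. Then $n_0\le8\iota$ and $\log_2n_1\le\iota$. All quantities below are computed at the start of an episode and stay fixed during it.

**Confidence Set.** Let $n_e$ be the number of past occurrences of the triple $e=(s,a,s')$. The triple is *unknown* if $n_e<n_0$, *light* if $n_0\le n_e<n_1$, and *heavy* if $n_e\ge n_1$. Light and heavy triples are *known*.

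For known $e$, let $m_e$ be the largest power of two not exceeding $\min\{n_e,n_1\}$. Put $\eta_e=\sqrt{\iota/m_e}\le1/2$ and
$$\hat p_e=\frac{m_e}{\text{number of plays of }(s,a)\text{ up to and including the }m_e\text{-th occurrence of }e}.$$
Let $\mathcal P_{s,a}$ consist of the vectors $p\ge0$ with $\sum_{s'}p(s')\le1$ that vanish on unknown triples and satisfy $|p(s')-\hat p_e|\le\eta_e\hat p_e$ on known ones. If this set is empty, replace it by $\{0\}$.

**Planning.** For $\rho:\mathcal S\times\mathcal A\to[0,\infty)$, the routine $\mathtt{Plan}(\rho)$ sets $X_{H_k+1}=0$ and
$$X_h(s)=\min\Big\{1,\ \max_a\Big[\rho(s,a)+\max_{p\in\mathcal P_{s,a}}pX_{h+1}\Big]\Big\}.$$
Its *policy* takes a maximizing action, and its *value* is $X_1(s_1^k)$. The inner maximum is a fractional knapsack problem. The same monotone map is applied at every step, so $X_h\ge X_{h+1}$.

**Bonus.** Call a transition *novel* if its triple had occurred fewer than $n_0$ times before that step. Let $D(s,a)$ be one plus the length of the longest run so far of consecutive plays of $(s,a)$ without a novel transition. Put $b(s,a)=\min\{1,\iota/D(s,a)\}$.

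> **Algorithm 1.** Let $\gamma=\min\{1,\sqrt{S^3A^2\iota^3/K}\}$ and $J=\lceil\log_2(2K)\rceil$. In episode $k$, receive the task and proceed as follows.
>
> *Probing mode.* With probability $1-\gamma$, run the policy of $\mathtt{Plan}(r_k)$. Otherwise run a probe:
> 1. Draw $(s,a)\in\mathcal S\times\mathcal A$ and $\theta\in\{2^{-1},\dots,2^{-J}\}$ uniformly and independently.
> 2. Find the smallest $t\in\{2^{-i}:0\le i\le\lceil\log_2(KH_k)\rceil\}$ for which $\mathtt{Plan}(t\mathbf 1_{s,a})$ has value at least $\theta$.
> 3. Run its policy, or any policy if there is no such $t$.
>
> *Bonus mode.* Run the policy of $\mathtt{Plan}(r_k+b)$.

An episode takes $\mathrm{poly}(S,A,H_k,\log K)$ arithmetic operations. Neither mode needs to know $H$.

## 6 Regret Analysis

### 6.1 Proof of Theorem 1

The key lemma is proved in Appendix B.

**Lemma 5.** Averaged over the instances of Section 4, every learner has expected regret at least $NLB/4096$.

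Let
$$J^*=\min\Big\{\frac{\log H}{2\log M},\ \frac K{2N},\ \sqrt{L_0K/N}\Big\}.$$
We have $N=\Theta(SA)$ and $L_0=\Theta(S^2A/\log(SA))$, so the claimed bound is of order $NJ^*$. If $J^*<2$, this is $O(\min\{K,SA\})$ and follows from Fact 1. Otherwise choose the parameters as follows.

- If $J^*\le2L_0$, take $B=2$ and $L=\lfloor J^*/2\rfloor$. Then $LNB^2\le2NJ^*\le K$.
- If $J^*>2L_0$, take $L=L_0$ and $B=2\lfloor J^*/(2L_0)\rfloor$. Then $LNB^2\le N(J^*)^2/L_0\le K$.

In both cases $J^*/2\le LB\le J^*$. All horizons are therefore at most $M^{2J^*}\le H$, and Lemma 5 gives regret $\Omega(NJ^*)$. ∎

### 6.2 Proof of Theorem 2

Let $\bar P_{s,a}$ be $P(\cdot\mid s,a)$ with the unknown triples set to zero, and let $u(s,a)$ be the removed mass. Let $\mathcal G_k$ be the event that, at the start of episode $k$, we have $u\le b$ and $|P_e-\hat p_e|\le\eta_e\hat p_e$ for all known $e$. On this event $\bar P_{s,a}\in\mathcal P_{s,a}$.

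Give a triple the weight $\omega(e)=1$ if it is unknown, $1/m_e$ if it is light, and $0$ if it is heavy. Writing $e_h=(s_h,a_h,s_{h+1})$, define the *progress* of an episode as $\min\{1,\sum_h\omega(e_h)\}$. Define its *bonus cost* as $\min\{1,\sum_hb(s_h,a_h)\}$. The next three lemmas are proved in Appendix C.

**Lemma 6 (Counting).** For each $k$, $\Pr[\mathcal G_k]\ge1-1/K$. On every sample path, the total progress is at most $Q=10S^2A\iota$. The total bonus cost is at most $\iota SA\,(16S\iota+3\log_2(4KH))$.

**Lemma 7 (Optimism).** Assume $\mathcal G_k$ and fix an optimal deterministic Markov policy for task $k$. Let $\lambda_{s,a}$ be the probability that it traverses an unknown triple and that the first one starts with $(s,a)$. Put $\lambda=\sum_{s,a}\lambda_{s,a}$. Then:

- (a) $\mathtt{Plan}(r_k+b)$ has value at least $V_k^*$;
- (b) $\mathtt{Plan}(r_k)$ has value at least $V_k^*-\lambda$;
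- (c) for $0<t\le u(s,a)$, $\mathtt{Plan}(t\mathbf 1_{s,a})$ has value at least $t\lambda_{s,a}/u(s,a)$.

**Lemma 8 (Value or Progress).** Assume $\mathcal G_k$. Let $0\le\rho\le r'+u+b'$, where $r'\ge0$ and $0\le b'\le1$. Let $v$ be the value of $\mathtt{Plan}(\rho)$ and $q$ the expected progress of its policy. Then, with expectations under that policy and $P$,
$$v\le\mathbb E\sum_hr'(s_h,a_h)+3\,\mathbb E\min\Big\{1,\sum_hb'(s_h,a_h)\Big\}+3q+8\sqrt{\iota qv}+\frac1K.$$

Let $q_k$ be the expected progress of episode $k$, given the past, the task and the chosen policy. By Lemma 6, $\mathbb E\sum_kq_k\le Q$, and hence $\mathbb E\sum_k\sqrt{q_k}\le\sqrt{QK}$. Episodes in which $\mathcal G_k$ fails contribute at most $1$ to the expected regret.

**Probing Mode.** The claim is trivial if $\gamma=1$, so assume $\gamma<1$. Fix the past and the task, and assume $\mathcal G_k$. We claim that for each $(s,a)$ there is a $\theta$ whose probe has expected progress $q$ satisfying
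$$\lambda_{s,a}\le280\,\iota q+8/K.\tag{3}$$

We may assume $\lambda_{s,a}\ge2/K$. Take $\theta\in(\lambda_{s,a}/4,\lambda_{s,a}/2]$ from its grid. Since $\lambda_{s,a}\le H_ku(s,a)$, the grid for $t$ contains a point of $(u(s,a)/2,u(s,a)]$. By Lemma 7(c), the value at this point is at least $\theta$. So the probe selects some $t\le u(s,a)$, with value $v\ge\theta$.

Lemma 8 now applies with $r'=b'=0$. It gives $v\le3q+v/2+32\iota q+1/K$, so $v\le70\iota q+2/K$. Since $\lambda_{s,a}\le4v$, this proves (3).

Each probe is drawn with probability $\gamma/(SAJ)$, and $J\le\iota$. Summing (3) over the pairs gives
$$\lambda\le\frac{8SA}K+\frac{280\,\iota^2SA}{\gamma}\,\mathbb E[q_k\mid\text{past, task}].$$
When the algorithm does not probe, Lemma 7(b) and Lemma 8 with $r'=r_k$, $b'=0$ bound the regret of the episode by $\lambda+3q_k+8\sqrt{\iota q_k}+1/K$. A probe has regret at most $1$. The total expected regret is therefore at most
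$$\gamma K+\frac{280\,\iota^2SA\,Q}\gamma+8SA+3Q+8\sqrt{\iota QK}+2=O\big(\sqrt{S^3A^2K\iota^3}\big).$$

**Bonus Mode.** Combine Lemma 7(a), Lemma 8 with $r'=r_k$ and $b'=b$, and Lemma 6. The expected regret is $O(\iota\sqrt{S^2AK}+\iota^2S^2A+\iota SA\log H)$. It is also at most $K$. Since $\min\{K,\iota^2S^2A\}\le\iota\sqrt{S^2AK}$, the middle term can be dropped. ∎

Theorem 3 is proved in Appendix D.

## 7 Conclusion

When the horizon changes between episodes, horizon-free learning remains possible in polynomial time. Its optimal rate is $\sqrt{S^3A^2K}$ up to logarithms, far above the contextual-bandit rate. Our lower bounds do not apply to a fixed horizon. For rewards of the form $r/H_k$, we place the horizon-free rate between $\sqrt{S^2AK}$ and $\sqrt{S^3A^2K}$ and leave its exact order open.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
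- Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- R. Wang, S. S. Du, L. F. Yang and S. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? *NeurIPS*, 2020.
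- J. Wu, V. Braverman and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.
- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.
- R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A. Technical Lemmas

**Lemma 9.** Let $d=4\lceil16\ln(SA)\rceil$ and $N\le SA$. A set of size $d$ has $N$ subsets of size $d/4$, any two of which share at most $d/8$ elements.

*Proof.* Split the set into $d/4$ quadruples, and form each subset by taking one uniform element from each quadruple. By Hoeffding's inequality, two subsets agree on more than half of the quadruples with probability at most $e^{-d/32}\le(SA)^{-2}$. A union bound over the pairs finishes the proof. ∎

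**Lemma 10.** Let $T$ be the index of the $m$-th success in independent trials with success probability $p>0$. For $0<\eta\le1/2$,
$$\Pr\big[|pT/m-1|>\eta\big]\le2e^{-\eta^2m/3}.$$

*Proof.* If $T>(1+\eta)m/p$, a binomial variable of mean $\mu\ge(1+\eta)m-1$ is at most $m-1$. By Chernoff's bound this has probability at most $e^{-(\mu-m+1)^2/(2\mu)}\le e^{-\eta^2m/3}$. If $T<(1-\eta)m/p$, a binomial variable of mean $\mu\le(1-\eta)m$ is at least $m$. This has probability at most $e^{-(m-\mu)^2/(m+\mu)}\le e^{-\eta^2m/2}$. ∎

**Lemma 11.** Let $X_1\ge\dots\ge X_{n+1}=0$ be functions $\mathcal S\to[0,1]$. Let $(Z_h)_{h\le n+1}$ be a supermartingale with $Z_1=v$ and $Z_h\in\{0\}\cup X_h(\mathcal S)$. Then
$$\mathbb E\sum_h(Z_{h+1}-Z_h)^2\le2v,\qquad\mathbb E\sum_h|Z_{h+1}-Z_h|\le2Sv.$$

*Proof.* Write $\mathbb E_h$ for conditional expectation at time $h$, and let $\delta_h=Z_h-\mathbb E_hZ_{h+1}\ge0$. Then $\mathbb E\sum_h\delta_h=v$. The first expectation in the lemma equals $-v^2+2\mathbb E\sum_hZ_h\delta_h\le2v$.

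For the second bound we use the potential of Zhou et al. (2026), $\Phi_h=\sum_y\min\{Z_h,X_h(y)\}$. By monotonicity,
$$\mathbb E_h\Phi_{h+1}\le\sum_y\mathbb E_h\min\{Z_{h+1},X_h(y)\}.$$
By Jensen's inequality, the term of $y$ is at most $\min\{Z_h,X_h(y)\}$. If $Z_h=X_h(y)$, that term equals $Z_h-\mathbb E_h(Z_h-Z_{h+1})_+$. Hence
$$\mathbb E_h(Z_h-Z_{h+1})_+\le\Phi_h-\mathbb E_h\Phi_{h+1}.$$
This also holds when $Z_h=0$, because then $Z_{h+1}=0$. Finally, $\mathbb E_h|Z_{h+1}-Z_h|\le2\mathbb E_h(Z_h-Z_{h+1})_+$ and $\Phi_1\le Sv$. ∎

## Appendix B. Proof of Lemma 5

We also consider instances from which some needles have been deleted. The probability of a deleted needle is returned to the self-loop, and all other probabilities are unchanged. An instance and such a reduced instance can be coupled so that they produce the same history until a deleted needle fires.

**Lemma 12 (Time Accounting).** Consider an instance that contains all needles of the groups below $g$, and one episode under any policy. Let $C_x$ be the number of plays of arm $x$. Let $W$ be the number of steps spent playing arms or staying in groups below $g$. Then
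$$\sum_x\tau_g(x)\,\mathbb E[C_x]\le\mathbb E[W]+T_{g-1}.$$

*Proof.* Charge each play of an arm one step, plus the full length of any stay it triggers in a group below $g$. The conditional mean charge for a play of $x$ is $\tau_g(x)$, so the left side is the expected total charge. The total charge exceeds $W$ only by the part of the last stay that falls after the end of the episode. Stays are geometric, so this part has mean at most $T_{g-1}$. ∎

Combining Lemma 12 with (1) and (2) gives the following bound. If needle $\beta$ lies on arm $x$ at level $j$ of group $g$, then in any episode of an earlier level
$$p_\beta\,\mathbb E[C_x]\le\frac{16(\Lambda_{j-1}+T_{g-1})}{\Lambda_j}\le\frac{32}M.\tag{4}$$
This holds in every instance that contains the needles of the groups below $g$.

Now fix a block $\beta$ of group $g$ and a level $j$ among its first $B/2$ levels. Condition on the needles of all earlier blocks. We bound the regret incurred during level $j$.

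**Step 1: Deleting Later Needles.** Delete all needles whose level exceeds $j$. Apply (4) in the original instance. In any episode up to level $j$, and under any policy, some deleted needle fires with probability at most $32L/M$.

The deletion therefore changes each optimal value at level $j$ by at most $32L/M$. It changes the learner's expected return in each of these episodes by at most $32LK/M$. As $L\le K$, the regret of level $j$ changes by at most $64\ell K^2/M$.

Let $P^0$ be the instance that has only the needles of the earlier blocks. Let $P^x$ have, in addition, the needle of block $\beta$ on arm $x$ at level $j$. With probability at least $1/2$, the needle of $\beta$ has level above $j$, and the reduced instance is $P^0$. With probability $1/B$ it has level $j$, and the reduced instance is $P^x$, with $x$ uniform on at least $N/2$ arms.

Define the search efforts
$$f_x=\frac{\tau_g(x)}{\Lambda_j}\,\mathbb E_{P^0}[\text{number of plays of }x\text{ during level }j],\qquad f=\sum_xf_x.$$

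**Step 2: Searching Is Costly.** Consider $P^0$, and measure per-step rewards in units of $1/\Lambda_j$.

- A $\mathsf{next}$ step in the corridor earns $1/2$.
- The steps counted by $W$ earn $0$.
- A stay in group $g$ is spent at a uniform state of some $Y_{\beta'}$ with $\beta'\ne\beta$. That state lies in $Y_\beta$ with probability at most $1/2$, independently of the length of the stay.
- Higher groups are unreachable.

So an episode has expected return at most $\frac12(1-\mathbb E[W]/\Lambda_j)$. Always playing $\mathsf{next}$ earns $1/2$. By Lemma 12 and (1), the regret of level $j$ in $P^0$ is at least
$$f/2-\ell/M.\tag{5}$$

**Step 3: Not Searching Is Costly.** In $P^x$, consider the policy that walks to $x$ and plays it repeatedly, walking back after each stay in an earlier group. The arm $x$ has no other needle of group $g$.

A walk takes at most $n\le T_1$ steps. So one play, together with the stay in an earlier group and the walk that it may cause, takes at most $2\tau_g(x)$ steps on average. By Wald's identity, the needle of $\beta$ fires after at most $n+2\tau_g(x)/p_\beta=n+\Lambda_j/8$ steps in expectation. By (1), the agent then remains in $Y_\beta$ until the end of the episode with probability at least $1-1/M$. The optimal value is thus at least $7/8-2/M$.

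Now couple the learner's runs in $P^x$ and $P^0$. They separate by the end of level $j$ with probability at most $p_\beta$ times the expected number of plays of $x$ in $P^0$ up to that time. By (2) and (4), this is at most $16f_x+32K/M$. The learner's expected return per episode in $P^0$ is at most $1/2$. Hence the regret of level $j$ in $P^x$ is at least $\ell(3/8-16f_x-34K/M)$. Its average over $x$ is at least
$$\ell\,(3/8-32f/N)-34\ell K/M.\tag{6}$$

**Step 4: Putting the Cases Together.** Expected regret is nonnegative in every instance, so we may keep just one of the two cases of Step 1.

- If $f\ge N/256$, then (5) contributes at least $N/1024$, apart from the error terms.
- If $f<N/256$, then (6) contributes at least $\ell/(4B)=N/4$, apart from the error terms.

Level $j$ therefore has expected regret at least $N/1024-100\ell K^2/M$. There are $LB/2$ such levels, and $LB\ell\le K$. The total expected regret is at least
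$$\frac{NLB}{2048}-\frac{100K^3}M=\frac{NLB}{2048}-\frac1S\ge\frac{NLB}{4096}.\qquad∎$$

## Appendix C. Proofs for the Upper Bound

### C.1 Proof of Lemma 6

**The Good Event.** The successive outcomes of a pair $(s,a)$ can be viewed as an i.i.d. sequence. Apply Lemma 10 with $\eta=\sqrt{\iota/m}$ to every triple of positive probability and every power of two $m\in[n_0,n_1]$. The total failure probability is at most $2S^2A\iota e^{-\iota/3}\le1/(2K)$.

A pair has at most $Sn_0$ novel transitions. They split its plays into at most $Sn_0+1$ runs. During a run, the probability $u'$ of a novel transition is constant, and it does not increase from one run to the next. If $u'>0$, the length $R$ of the run satisfies
$$\Pr[R+1>\iota/u']=(1-u')^{\lfloor\iota/u'\rfloor}\le e^{1-\iota}.$$
Outside an event of probability $SA(Sn_0+1)e^{1-\iota}\le1/(2K)$, every run has $u'\le\iota/(R+1)$. The current $u(s,a)$ is at most the $u'$ of the longest run so far, so $u\le b$.

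**Progress.** The progress of an episode is at most $\sum_e\min\{1,\omega(e)\Delta n_e\}$, where $\Delta n_e$ counts the occurrences of $e$ in that episode. Fix $e$. While it is unknown, it contributes at most $n_0$ in total.

For a power of two $m\in[n_0,n_1)$, consider the episodes that start with $m\le n_e<2m$. Together, all but the last of them contain fewer than $m$ occurrences of $e$. So these episodes contribute at most $2$. The total for $e$ is at most $n_0+2\log_2n_1\le10\iota$.

**Bonus Cost.** The bonus cost of an episode is at most $\iota\sum_{s,a}\min\{1,\Delta N(s,a)/D(s,a)\}$, where $\Delta N(s,a)$ counts the plays of $(s,a)$ in that episode. Fix $(s,a)$ and consider the episodes that start with $2^i\le D(s,a)<2^{i+1}$.

Suppose that all but the last of them contain $x_i$ novel transitions of $(s,a)$ in total. Then they contain at most $(x_i+1)2^{i+1}$ plays of the pair. Including the last episode, the minima sum to at most $2x_i+3$. Finally, $\sum_ix_i\le Sn_0\le8S\iota$, and $i$ takes at most $\log_2(4KH)$ values. ∎

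### C.2 Proof of Lemma 7

Let $\pi^*$ be the fixed optimal policy. Suppose that numbers $U_h(s)\in[0,1]$ are given on the pairs $(h,s)$ reachable under $\pi^*$, with $U_{H_k+1}=0$ and
$$U_h(s)\le\rho(s,a)+\bar P_{s,a}U_{h+1}\qquad\text{for }a=\pi_h^*(s).$$
Since $\bar P_{s,a}\in\mathcal P_{s,a}$, backward induction gives $U_h(s)\le X_h(s)$ for the output of $\mathtt{Plan}(\rho)$. We make three choices of $U$. In the first two, $U\le1$ follows from Assumption 1.

(a) Let $U$ be the value function of $\pi^*$. Unknown triples contribute at most $u\le b$ to its Bellman equation.

(b) Let $U_h(s)$ be the expected reward of $\pi^*$ from $(h,s)$, counted up to and including the first step that traverses an unknown triple. The displayed relation holds with equality. By Assumption 1, $U_1(s_1^k)\ge V_k^*-\lambda$.

(c) Let $U_h(\cdot)$ be $t/u(s,a)$ times the probability that, from step $h$ on, an unknown triple is traversed and the first one starts with $(s,a)$. Again the relation holds with equality. ∎

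### C.3 Proof of Lemma 8

Run the policy of $\mathtt{Plan}(\rho)$ under $P$. Let $Z_h=X_h(s_h)$ if no unknown triple was traversed before step $h$, and let $Z_h=0$ otherwise. In the first case,
$$\mathbb E_hZ_{h+1}=\bar P_{s_h,a_h}X_{h+1}\le X_h(s_h).$$
So $Z$ is a supermartingale, and Lemma 11 applies.

Put $\bar b=\mathbb E\min\{1,\sum_hb'(s_h,a_h)\}$. Call step $h$ *active* if
$$\sum_{i<h}\omega(e_i)<1\quad\text{and}\quad\sum_{i<h}b'(s_i,a_i)<1.$$
Whether a step is active is determined before that step. The active steps form an initial segment $1,\dots,T$, and on them $Z_h=X_h(s_h)$. Since $Z_{H_k+1}=0$, we have $\mathbb EZ_{T+1}\le\Pr[T<H_k]\le q+\bar b$. Therefore
$$v\le q+\bar b+\mathbb E\sum_{h\le T}(Z_h-\mathbb E_hZ_{h+1}).\tag{7}$$

Fix an active step with pair $(s,a)$, and let $\tilde p\in\mathcal P_{s,a}$ attain the inner maximum. On $\mathcal G_k$, each known $e=(s,a,s')$ satisfies $|\tilde p(s')-P_e|\le2\eta_e\hat p_e\le4\eta_eP_e$. Also $\sum_{s'}(\tilde p-\bar P_{s,a})(s')\le u(s,a)$. Centering $X_{h+1}$ at $Z_h$ gives
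$$\begin{aligned}Z_h-\mathbb E_hZ_{h+1}&\le\rho(s,a)+(\tilde p-\bar P_{s,a})X_{h+1}\\&\le(r'+b'+2u)(s,a)+4\,\mathbb E_h\big[\mathbb I[e_h\text{ known}]\,\eta_{e_h}|Z_{h+1}-Z_h|\big].\end{aligned}$$

We sum each term over the active steps.

- Since $b'\le1$, we have $\mathbb E\sum_{h\le T}b'(s_h,a_h)\le2\bar b$. Likewise $\mathbb E\sum_{h\le T}\omega(e_h)\le2q$.
- At most one active step traverses an unknown triple, and in that case the progress is $1$. Hence $\mathbb E\sum_{h\le T}u(s_h,a_h)\le q$.
- Heavy triples have $\eta_e\le1/(8SK)$. By Lemma 11 they contribute at most $4\cdot2S/(8SK)=1/K$.
- Light triples have $\eta_e^2=\iota\,\omega(e)$. By Cauchy–Schwarz and Lemma 11 they contribute at most $4\sqrt{2\iota q}\sqrt{2v}=8\sqrt{\iota qv}$.

Substituting these bounds into (7) proves the lemma. ∎

## Appendix D. Proof of Theorem 3

This appendix uses its own parameters. Let $M=(CK)^4$ for a large integer constant $C$, and let
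$$G=\Big\lfloor\min\Big\{\frac S4,\ K,\ \frac{\log H}{3\log M}\Big\}\Big\rfloor.$$
If $G=0$, the bound follows from Fact 1. Otherwise put $n=S-2G\ge S/2$ and $\ell=\lfloor K/G\rfloor$. Draw mean rewards $\mu_1,\dots,\mu_G$ independently from the prior of Fact 1 for $n$ contexts and $\ell$ rounds.

**The Instance.** The states are $n$ contexts and $y_j^+,y_j^-$ for $j\in[G]$. Episodes start at a uniform context.

- From context $s$ under action $a$, an *exit of type $j$* occurs with probability $M^{-j}$. It leads to $y_j^+$ with probability $\mu_j(s,a)$, and to $y_j^-$ otherwise.
- If no exit occurs, the next state is a uniform context.
- From $y_j^\pm$, the agent moves to a uniform context with probability $M^{-3j}$ and otherwise stays.

The function $r$ is the indicator of $\{y_1^+,\dots,y_G^+\}$. Phase $j=1,\dots,G$ consists of $\ell$ episodes with horizon $\Lambda_j=M^{3j-1}\le H$. Leftover episodes are ignored.

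**Typical Episodes.** By the *timing* of an episode we mean the times and types of its exits and the lengths of its stays. The law of the timing does not depend on the actions or on the $\mu_j$. Given the timing, the contexts are independent and uniform.

Call an episode of phase $j$ *typical* if its first exit of type at least $j$ occurs within $\Lambda_j/\sqrt M$ steps, has type exactly $j$, and starts a stay that lasts to the end of the episode. We call this exit *decisive*.

By Wald's identity, the first exit of type at least $j$ occurs at expected time at most
$$M^j\Big(1+\sum_{i<j}M^{2i}\Big)\le\frac{2\Lambda_j}M.$$
Hence the three conditions fail with probabilities at most $2/\sqrt M$, $2/M$ and $1/M$. An episode is typical with probability at least $1-5/\sqrt M$.

The return of a typical episode is within $1/\sqrt M$ of the indicator that its decisive exit leads to $y_j^+$. Acting greedily for $\mu_j$ therefore shows that, in phase $j$,
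$$\mathbb E[V_k^*\mid\mu_1,\dots,\mu_G]\ge\frac1n\sum_s\max_a\mu_j(s,a)-\frac6{\sqrt M}.$$

**Reduction to Bandits.** Condition on all episodes being typical. This changes the learner's expected total return by at most $5K^2/\sqrt M$. Under this conditioning, $\mu_j$ affects the first $j$ phases only through the $\ell$ decisive exits of phase $j$.

A bandit algorithm for $\mu_j$ can thus simulate the learner. It draws the timings, $\mu_1,\dots,\mu_{j-1}$ and all other contexts itself. At each decisive step of phase $j$, it presents the bandit's context and plays the learner's action. It then moves to $y_j^+$ or $y_j^-$ according to the reward it receives.

By Fact 1, this algorithm has expected regret at least $c\min\{\ell,\sqrt{nA\ell}\}$. Summing over the phases, the learner's expected regret is at least
$$cG\min\{\ell,\sqrt{nA\ell}\}-\frac{12K^2}{\sqrt M}.$$
For large $C$ this is $\Omega(\min\{K,\sqrt{GSAK}\})$, which gives the stated bound. ∎
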